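\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A Short Proof of the Variance Theorem for\\
Whitening Bayesian Synthetic Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian synthetic likelihood (BSL) fits a Gaussian density to simulated summary
statistics, and its cost is governed by the variance of the fitted log-density.
\citet{priddle} bound this variance for full and for diagonal covariance estimates,
and conclude that the diagonal version has the smaller variance. Their argument runs
through two parallel calculations and several families of sampling distributions.
In this article we obtain the whole theorem from one scalar variance calculation.
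The diagonal case is the one-dimensional case summed over coordinates, and the
ordering of the two variances reduces to a comparison of three coefficients. The
bounds have absolute constants, and we identify exactly which observed summaries
each conclusion holds for.
\end{abstract}

\section{Introduction}

Many statistical models can be simulated even though their likelihood cannot be
evaluated. Synthetic likelihood \citep{wood} and its Bayesian version, BSL
\citep{price}, handle such models by simulating $n$ copies of a $d$-dimensional
summary statistic, fitting a normal density, and evaluating it at the observed
summary. The resulting log-likelihood is random, and $n$ must be large enough to keep
its variance moderate.

\citet{priddle} reduce this cost by decorrelating, or whitening, the summaries. Their
motivation is their Theorem~1. For $d$ and $n$ large with $n>d+4$, it states that the
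variance is $\mathcal{O}(d^2n^2/(n-d)^3)$ when a full covariance matrix is estimated,
that it is $\mathcal{O}(dn^2/(n-d)^3)$ when a diagonal one is estimated from
uncorrelated summaries, and that the second variance is at most the first.

Theirs is the only proof we know of (our comments refer to the arXiv version). For
each estimator it treats a log-determinant and two quadratic forms separately. The
six terms are handled with the Wishart, inverse Wishart, Hotelling, $F$, Student and
inverse chi-squared distributions, and recombined by the Cauchy--Schwarz inequality.
Two steps would need further argument: a pointwise inequality between random
variables is used as an inequality between their variances, and the ordering is
inferred from two upper bounds.

The plug-in normal log-density has a long history in discriminant analysis.
\citet{moran} study its bias, \citet{critchley} study the variance of the estimated
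log-odds \citep[see][Ch.~11]{mclachlan}, and \citet{mcfarland} represent the plug-in
quadratic discriminant function by scalar random variables. \citet{cai} use the
decomposition of \citet{bartlett} to find the variance of the log-determinant. We use
the same decomposition, after the random rotation familiar from derivations of
Hotelling's distribution \citep{wijsman}. We claim no novelty for these devices or
for the moment calculation that they permit.

Our contribution is to show that this one calculation replaces all six. After the
rotation, the log-determinant and the quadratic form are coupled only through a
single chi-squared variable, so nothing has to be split and recombined. The variance
is an explicit quadratic in the squared Mahalanobis distance of the observed summary,
and both bounds and the ordering follow from this quadratic.

Section~\ref{sec:bsl} sets out the estimators and the theorem, and
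Section~\ref{sec:white} applies it to whitened summaries. Two examples appear in
Section~\ref{sec:examples}, followed by a discussion. The complete proof is in
Appendix~\ref{app:proof}.

\section{Bayesian Synthetic Likelihood}\label{sec:bsl}

Fix an observed summary $\bs{s}_y\in\mathbb{R}^d$ and a parameter value
$\bs{\theta}$. All means and covariance matrices below may depend on $\bs{\theta}$,
and variances are taken over the simulations. There are two sampling models.

\begin{assumption}\label{ass:one}
The summaries $\bs{s}_1,\dots,\bs{s}_n$ are independent draws from
$\mathcal{N}(\bs{\mu},\bs{\Sigma})$, with $\bs{\Sigma}$ positive definite.
\end{assumption}

\begin{assumption}\label{ass:two}
The summaries $\bs{\zeta}_1,\dots,\bs{\zeta}_n$ are independent draws from
$\mathcal{N}(\bs{\zeta},\bs{\Omega})$, with $\bs{\Omega}$ diagonal and positive
definite.
\end{assumption}

Write $\bar{\bs{s}}$ and $\bs{\Sigma}_n$ for the mean and covariance matrix of the
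first sample. Write $\bar{\bs{\zeta}}$ and $\bs{\Omega}_n$ for the mean and the
diagonal matrix of variances of the second. Both matrices use the divisor $n-1$. The
standard and diagonal synthetic likelihoods are
\[
p_{A,n}=\mathcal{N}(\bs{s}_y\mid\bar{\bs{s}},\bs{\Sigma}_n),\qquad
p_{A,n,w}=\mathcal{N}(\bs{s}_y\mid\bar{\bs{\zeta}},\bs{\Omega}_n).
\]
Put $V=\Var[\log p_{A,n}]$ and $V_w=\Var[\log p_{A,n,w}]$, and define the
standardised residuals
\[
\bs{z}=\bs{\Sigma}^{-1/2}(\bs{s}_y-\bs{\mu}),\qquad
\bs{w}=\bs{\Omega}^{-1/2}(\bs{s}_y-\bs{\zeta}).
\]
As usual, $\|\bs{w}\|_r^r=\sum_j|w_j|^r$.

\begin{theorem}\label{thm:main}
Let $n>d+4$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:one},
\[
V\le 21\,\frac{(d+\|\bs{z}\|_2^4)\,n^2}{(n-d)^3}.
\]
In particular, $V=\mathcal{O}(d^2n^2/(n-d)^3)$ when
$\|\bs{z}\|_2^2=\mathcal{O}(d)$.
\item[(ii)] Under Assumption~\ref{ass:two},
\[
V_w\le 21\,\frac{(d+\|\bs{w}\|_4^4)\,n^2}{(n-1)^3}.
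\]
In particular, $V_w=\mathcal{O}(dn^2/(n-d)^3)$ when
$\|\bs{w}\|_4^4=\mathcal{O}(d)$.
\item[(iii)] Under both assumptions, if $d\ge3$ and
$\|\bs{w}\|_4\le\|\bs{z}\|_2$, then $V_w\le V$.
\item[(iv)] Under the respective assumptions, $2nV\ge d+\|\bs{z}\|_2^4$ and
$2nV_w\ge d+\|\bs{w}\|_4^4$. Both become equalities in the limit $n\to\infty$ with
$d$, $\bs{z}$ and $\bs{w}$ fixed.
\end{enumerate}
\end{theorem}

Parts (i)--(iii) are the three assertions of \citet{priddle}, with the dependence on
$\bs{s}_y$ made explicit. Those authors assume that the mean vectors are bounded and
that the diagonal of $\bs{\Omega}$ is bounded away from zero, and their proof also
takes $\|\bs{s}_y-\bs{\mu}\|$ and $\|\bs{\Sigma}^{-1}\|$ to be bounded. Then
$\|\bs{z}\|_2$ and $\|\bs{w}\|_2$ are bounded, which is more than (i) and (ii)
require. Since our constants are absolute, the conclusions are uniform in
$\bs{\theta}$ whenever these bounds are. The original statement leaves the relation
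between the two models implicit. The condition in (iii) holds automatically when the
second model is the first one decorrelated, as we check in Section~\ref{sec:white}.

Part (iv) shows that no case has been lost. If $V\le Kd^2n^2/(n-d)^3$ for all large
$n$, then $\|\bs{z}\|_2^4\le2Kd^2$. If $V_w\le Kdn^2/(n-d)^3$ for all large $n$, then
$\|\bs{w}\|_4^4\le2Kd$. If $V_w\le V$ for all large $n$, then
$\|\bs{w}\|_4\le\|\bs{z}\|_2$. Each condition on the residuals is therefore necessary
for its conclusion.

\section{Whitening Bayesian synthetic likelihood}\label{sec:white}

Let $\bs{W}$ be a fixed invertible matrix for which
$\bs{\Omega}=\bs{W}\bs{\Sigma}\bs{W}^\top$ is diagonal. Whitening BSL with complete
shrinkage applies the diagonal estimator to the simulations $\bs{W}\bs{s}_i$ and the
observation $\bs{W}\bs{s}_y$. Its residual is
$\bs{w}=\bs{\Omega}^{-1/2}\bs{W}\bs{\Sigma}^{1/2}\bs{z}$. The matrix multiplying
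$\bs{z}$ is orthogonal, so
\[
\|\bs{w}\|_4\le\|\bs{w}\|_2=\|\bs{z}\|_2 .
\]
Hence $V_w\le V$ for every such $\bs{W}$, every observed summary, every $d\ge3$ and
every $n>d+4$. The choice $\bs{W}=\bs{I}_d$ covers the case in which both estimators
are applied to the same uncorrelated summaries.

The two norms also explain the size of the gain. If $\bs{s}_y$ is itself drawn from
the model, then $\bs{z}$ and $\bs{w}$ are standard normal vectors, so for large $d$
we have $\|\bs{z}\|_2^4\approx d^2$ and $\|\bs{w}\|_4^4\approx3d$. For such
residuals, parts (i), (ii) and (iv) show that bounded variance requires, and is
achieved by, $n$ of order $d^2$ for the standard estimator and $n$ of order $d$ for
the diagonal one.

\section{Examples}\label{sec:examples}

\subsection{Two unrelated normal models}

Take $\bs{\Sigma}=\bs{\Omega}=\bs{I}_d$, $\bs{s}_y=\bs{\mu}=\bs{0}$ and
$\bs{\zeta}=(1,0,\dots,0)^\top$. All the boundedness conditions of \citet{priddle}
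hold uniformly in $d$, but $2nV\to d$ and $2nV_w\to d+1$. Thus $V_w>V$ for every $d$
once $n$ is large. The ordering cannot be asserted without some link between the two
models.

\subsection{An MA(2) model}

\citet{priddle} tune $n$ so that the log synthetic likelihood has a standard
deviation between 1 and 2. For an MA(2) model with $d=200$ they arrive at
$n=10\,000$ for standard BSL, and $n=180$ after whitening with complete shrinkage. As
an illustration, insert the typical values $\|\bs{z}\|_2^2=\|\bs{w}\|_2^2=200$ and
$\|\bs{w}\|_4^4=600$ into the exact expressions \eqref{eq:poly} below. At these two
values of $n$, both standard deviations are about $1.5$.

\section{Discussion}

The two estimators need only one analysis, because the diagonal synthetic likelihood
is a product of one-dimensional standard ones. In the leading term of the variance,
passing from the first to the second replaces the $\ell^2$ norm of the residual by
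its $\ell^4$ norm. Like the original theorem, the result concerns Gaussian summaries
that are exactly uncorrelated in the diagonal case. It does not cover approximate
whitening or partial shrinkage.

\appendix
\section{Proof of Theorem 1}\label{app:proof}

We use two groups of textbook facts.

\medskip\noindent\emph{Normal samples}
\citep[Theorems 3.1.2 and 3.2.14]{muirhead}. Let $\bs{x}_1,\dots,\bs{x}_n$ be
independent $\mathcal{N}(\bs{0},\bs{I}_d)$ vectors, with $n>d$. The matrix
$\bs{A}=\sum_i(\bs{x}_i-\bar{\bs{x}})(\bs{x}_i-\bar{\bs{x}})^\top$ is independent of
$\bar{\bs{x}}$, and its law is invariant under orthogonal conjugation. The squared
diagonal entries of its lower triangular Cholesky factor are independent, with laws
$\chi^2_{n-1},\dots,\chi^2_{n-d}$ (Bartlett's decomposition).

\medskip\noindent\emph{Chi-squared variables.} The sum of two independent
chi-squared variables is independent of their ratio. If $X\sim\chi^2_{k+2}$ with
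$k>2$, then evaluating and differentiating
$\E X^t=2^t\Gamma(k/2+1+t)/\Gamma(k/2+1)$ gives
\begin{equation}\label{eq:moments}
\begin{gathered}
\E X^{-1}=\frac1k,\qquad \E X^{-2}=\frac1{k(k-2)},\\
\Var[\log X]=\psi_1\Big(\frac{k+2}{2}\Big),\qquad
\Cov[\log X,X^{-1}]=-\frac2{k^2}.
\end{gathered}
\end{equation}
Here $\psi_1(x)=\sum_{j\ge0}(x+j)^{-2}$ is convex and decreasing, and
$1/x\le\psi_1(x)\le1/(x-1)$ for $x>1$.

\begin{proof}
Write $\Delta=\|\bs{z}\|_2^2$, $\rho=(n-1)/n$, $k=n-d-2$ and $D_d=k^2(k-2)$.

\medskip\noindent\textbf{Standard BSL.}
Put $\bs{x}_i=\bs{\Sigma}^{-1/2}(\bs{s}_i-\bs{\mu})$ and
$\bs{u}=\sqrt n\,(\bs{z}-\bar{\bs{x}})\sim\mathcal{N}(\sqrt n\,\bs{z},\bs{I}_d)$.
Up to an additive constant, $-2\log p_{A,n}$ equals
\[
L=\log\det\bs{A}+\rho\,\bs{u}^\top\bs{A}^{-1}\bs{u}.
\]
Choose an orthogonal matrix $\bs{H}$, depending only on $\bs{u}$, with
$\bs{H}\bs{u}=\|\bs{u}\|_2\,\bs{e}_d$, where $\bs{e}_d$ is the last coordinate
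vector. Given $\bs{u}$, the matrix $\bs{H}\bs{A}\bs{H}^\top$ has the law of $\bs{A}$,
so it is independent of $\bs{u}$. Write it as $\bs{C}\bs{C}^\top$ with $\bs{C}$ its
lower triangular Cholesky factor. Since $\bs{C}^{-1}\bs{e}_d=\bs{e}_d/C_{dd}$,
\begin{equation}\label{eq:rep}
L=\sum_{i=1}^d\log X_i+\rho\,\frac{T}{X_d},
\end{equation}
where the variables $X_i=C_{ii}^2\sim\chi^2_{n-i}$ and $T=\|\bs{u}\|_2^2$ are
mutually independent. We have $\E T=d+n\Delta$ and $\Var T=2(d+2n\Delta)$. By
\eqref{eq:moments},
\[
\Var\Big[\frac{T}{X_d}\Big]=\frac{2(\E T)^2+k\Var T}{D_d},\qquad
\Cov\Big[\log X_d,\frac{T}{X_d}\Big]=-\frac{2\,\E T}{k^2}.
\]
As $4V=\Var L$ and $d+k=n-2$, this gives
\begin{equation}\label{eq:exact}
4V=\sum_{i=1}^d\psi_1\Big(\frac{n-i}2\Big)
+\frac{2\rho^2\{n^2\Delta^2+(n-2)(d+2n\Delta)\}}{D_d}
-\frac{4\rho(d+n\Delta)}{k^2}.
\end{equation}
The sum is at most $2d/k\le2dn^2/D_d$, the expression in braces is at most
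$n^2(\Delta+1)^2\le2n^2(\Delta^2+d)$, and the last term can be dropped. Therefore
$4V\le6n^2(d+\Delta^2)/D_d$. Since $n-d\ge5$, we have $D_d\ge\frac{9}{125}(n-d)^3$,
and (i) follows.

\medskip\noindent\textbf{Diagonal BSL.}
Under Assumption~\ref{ass:two}, $\log p_{A,n,w}$ is a sum of $d$ independent
one-dimensional standard log synthetic likelihoods, with residuals $w_1,\dots,w_d$.
Applying (i) in dimension one and adding proves (ii).

\medskip\noindent\textbf{Comparison.}
Collecting powers of $\Delta$ in \eqref{eq:exact}, and again adding the
one-dimensional case over coordinates, we get
\begin{equation}\label{eq:poly}
4V=a_d+b_d\Delta+c_d\Delta^2,\qquad
4V_w=d\,a_1+b_1\|\bs{w}\|_2^2+c_1\|\bs{w}\|_4^4,
\end{equation}
where $a_d$ is the value of \eqref{eq:exact} at $\Delta=0$, and
\[
b_d=\frac{4(n-1)(d+1+2/n)}{D_d},\qquad c_d=\frac{2(n-1)^2}{D_d}.
\]
Suppose that $d\ge3$, so that $n\ge8$, and that $\|\bs{w}\|_4^2\le\Delta$. Then
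$\|\bs{w}\|_2^2\le\sqrt d\,\|\bs{w}\|_4^2\le\sqrt d\,\Delta$, so it suffices to show
\[
c_d\ge c_1,\qquad b_d\ge\sqrt d\,b_1,\qquad a_d\ge d\,a_1.
\]
The first two hold because $D_d\le D_1$ and
\[
d+1+2/n-\sqrt d\,(2+2/n)=(\sqrt d-1)(\sqrt d-1-2/n)\ge0.
\]
For the third, consider \eqref{eq:rep} with $\Delta=0$, so that $T\sim\chi^2_d$.
Write $\log X_d=\log(X_d+T)-\log(1+T/X_d)$. Since $X_d+T\sim\chi^2_n$ is independent
of $T/X_d$, discarding the terms in $T/X_d$ can only lower the variance. Hence
\begin{equation}\label{eq:constant}
a_d\ge\sum_{i=0}^{d-1}\psi_1\Big(\frac{n-i}2\Big).
\end{equation}
The index $i$ averages $(d-1)/2\ge1$, and $\psi_1$ is convex and decreasing, so
$a_d\ge d\,\psi_1((n-1)/2)$. On the other hand, \eqref{eq:exact} gives
\[
a_1=\psi_1\Big(\frac{n-1}2\Big)-\frac{2\rho(n-7-2/n)}{D_1}
\le\psi_1\Big(\frac{n-1}2\Big).
\]
This proves (iii).

\medskip\noindent\textbf{Sharpness.}
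Inequality \eqref{eq:constant} holds for every $d\ge1$ and gives $na_d\ge2d$. Also
$nb_d\ge0$ and $nc_d\ge2$. By the explicit formulas, these three quantities tend to
$2d$, $0$ and $2$ as $n\to\infty$. Substituting in \eqref{eq:poly} proves (iv).
\end{proof}

\end{document}
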